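# A Short Proof of Consistent Structure Learning via Approximate Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the graphical lasso by approximate cross-validation (ACV) tends to select too many edges. Lyu, Kolar and Aragam showed that a partial-correlation test of the selected edges recovers the true graph with probability tending to one. Their proof passes through an oracle penalty, a population-risk comparison and a self-normalized moderate-deviation theorem. We give a short proof that needs none of these. A deterministic inequality places the ACV fit next to the inverse sample covariance, and one expansion of the test statistic handles edges and non-edges together. Every probability bound comes from Markov's inequality. The proof covers the whole regime of the original theorem, with eighth moments in place of sub-Gaussianity and with any polynomially decaying test level.

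## 1 Introduction

A tuning rule that predicts well need not find the right graph. Cross-validation is inconsistent for structure learning even in Gaussian graphical models [2]. One remedy is to use it only to screen, and then to clean the selected model by hypothesis tests. Wasserman and Roeder [3] developed this strategy for regression, using sample splitting. Edge tests based on partial correlations or regression residuals are also well studied [4–6].

Lyu, Kolar and Aragam [1] run both stages on one sample, screening with an inexpensive approximation to leave-one-out cross-validation. Their main result [1, Theorem 5.1] is that this procedure is selection consistent, in the sufficient-sample regime fixed in their Appendix A. Their proof, the only one we know of, spans four appendices.

This paper proves the theorem directly. The contributions are:

1. **A deterministic bound: Screening.** The ACV fit differs from the inverse sample covariance by at most a constant times the jackknife standard error of the sample covariance, plus the optimization tolerance. Screening then follows from two second-moment identities.
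2. **A single expansion: Correction.** One formula describes the test statistic for all pairs and all relevant conditioning sets. No normal approximation is needed.
3. **A counterexample: Dimension.** Our dimension condition is weaker than the regime of [1]. Some such condition is necessary, since the procedure returns the empty graph on Gaussian data with $p=n+1$.

### 1.1 Problem set-up

Let $X\in\mathbb R^p$, $p\ge2$, be centered with covariance $\Sigma\succ0$, and put $\Omega=\Sigma^{-1}$. Let $G=([p],E)$ be a graph for which $X$ is locally Markov: given $X_{\mathsf{ne}(i)}$, the values at the neighbors of $i$, the variable $X_i$ is independent of the remaining coordinates. Write $X_{-i}$ for $X$ with coordinate $i$ removed. We observe i.i.d. copies $x_1,\dots,x_n$, the rows of a matrix $\mathbf X$, and set $S=\frac1n\sum_kx_kx_k^\top$.

The dimension and the law may depend on $n$. We assume the following for fixed $\gamma\in[0,1/2)$ and $C_0,C_2,C_3>0$.

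- **(A0)** *Moments.* $\mathsf EX_i^8\le C_0\Sigma_{ii}^4$ for all $i$.
- **(A1′)** *Dimension.* $p=o(n^{1/2-\gamma})$.
- **(A2)** *Conditioning.* The condition number of $\Sigma$ is at most $C_2$.
- **(A3)** *Signal.* $|\Omega_{ij}|\ge C_3n^{-\gamma}\sqrt{\Omega_{ii}\Omega_{jj}}$ for all $\{i,j\}\in E$.
- **(A4)** *Linearity.* For all $i$, $X_i=\theta_i^\top X_{\mathsf{ne}(i)}+\zeta_i$, where $\zeta_i$ is centered and independent of $X_{\mathsf{ne}(i)}$.

Conditions (A2)–(A4) are those of [1]. Section 5 checks that the hypotheses of [1] imply (A0) and (A1′). For symmetric matrices we write $\langle A,B\rangle=\mathsf{Tr}(AB)$.

### 1.2 Relation to the existing proof

The table lists the parts of [1] that are replaced.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Control the folds | Entrywise exponential concentration and bounds on sample maxima (App. A.3) | Two second-moment identities |
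| Locate the ACV fit | Oracle penalty and comparison of empirical with population risk (App. A.3) | Direct comparison with $S^{-1}$ |
| Keep true edges in the screen | Risk minimization under a zero constraint (App. B.1) | Triangle inequality |
| Control fitted residuals | Inverse Gram matrices, coordinatewise bounds and truncation, with separate results for size and power (App. D.2, D.3) | The variance of a quadratic form, and Hölder's inequality |
| Remove false edges | Self-normalized moderate deviations [7], transferred to the fitted statistic (App. D.2) | A scalar inequality with a one-line proof |

Several ingredients come from [1] and are reproved below. For screening, these are the bound of the training loss by the ACV score and the comparison with very small penalties. For testing, they are the population residuals of a pair, the lower bound on the variance of their product, and the orthogonality identity for the numerator.

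The test statistic is an instance of the generalised covariance measure of Shah and Peters [6], who also analyze it by passing to population residuals. The scalar inequality is due to Delyon [8].

Section 2 defines the ACV graph, and Section 3 shows that it contains $G$. Section 4 gives the main theorem, and Section 5 discusses the dimension. Appendices A and B contain the entire consistency proof.

## 2 Graph selection by approximate cross-validation

Define the convex function $L(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle$, where $-\log\det$ is $+\infty$ outside the positive-definite cone. For $\lambda>0$, the graphical lasso fit $\widehat\Theta^\lambda$ is the unique minimizer of $L(\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|$. It is characterized by the KKT conditions
$$
\big((\widehat\Theta^\lambda)^{-1}-S\big)_{ij}\in[-\lambda,\lambda],\quad\text{with value }\lambda\,\mathsf{sign}(\widehat\Theta^\lambda_{ij})\text{ if }\widehat\Theta^\lambda_{ij}\neq0. \tag{1}
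$$

Let $\Pi$ set to zero all entries outside the support of $\widehat\Theta^\lambda$. Deleting $x_k$ changes $S$ to $S-D_k$, and ACV approximates the resulting change in the fit by $\Delta_k$, where
$$
D_k=\frac{x_kx_k^\top-S}{n-1},\qquad \Delta_k=\Pi\big(\widehat\Theta^\lambda\,\Pi(D_k)\,\widehat\Theta^\lambda\big).
$$
This is the Kronecker-product update of [1] in matrix form. The score is
$$
\mathrm{ACV}(\lambda)=\frac1n\sum_{k=1}^n\Big[-\log\det(\widehat\Theta^\lambda+\Delta_k)+\langle x_kx_k^\top,\widehat\Theta^\lambda+\Delta_k\rangle\Big].
$$

Let $\hat\lambda>0$ be any measurable choice such that
$$
\mathrm{ACV}(\hat\lambda)\le\inf_{\lambda>0}\mathrm{ACV}(\lambda)+n^{-2}\quad\text{whenever the infimum is finite.} \tag{2}
$$
The rule of [1] satisfies (2), and it takes $\hat\lambda=1+\max_jS_{jj}$ when the infimum is $-\infty$. The consistency proof uses only (2). The ACV graph $\widehat G$ is the off-diagonal support of $\widehat\Theta^{\hat\lambda}$.

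## 3 Pre-screening: A deterministic bound

The ACV score is never below the training loss, and for small $\lambda$ it is close to the minimum training loss. The selected fit therefore nearly minimizes $L$, so it lies near $S^{-1}$.

**Lemma 3.1 (Distance to the unpenalized fit).** *Let $M\ge1$ and $b=n^{-2}+\sum_k\|D_k\|_F^2$. If $M^{-1}I\preceq S\preceq MI$ and $4M^6b<1$, then*
$$
\|\widehat\Theta^{\hat\lambda}-S^{-1}\|_F^2\le4M^8b .
$$

The sum in $b$ is $n/(n-1)$ times the jackknife estimate of $\mathsf E\|S-\Sigma\|_F^2$, and its mean is $O(p^2/n)$. Under (A1′), the resulting error is too small to erase an edge.

**Theorem 3.2 (Pre-screening).** *Under (A0), (A1′), (A2) and (A3), $\Pr(G\subseteq\widehat G)\to1$.*

Both statements are proved in Appendix A.

## 4 Correcting the screened graph

The second stage of [1] is the following.

> **Algorithm 1 (Post-correction).** The input is a graph $G'$ and a level $\alpha$. For each edge $\{i,j\}$ of $G'$:
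>
> 1. Let $U$ be the set of nodes other than $i,j$ that are adjacent in $G'$ to $i$ or $j$.
> 2. Let $e_i,e_j\in\mathbb R^n$ be the least-squares residuals of the columns $\mathbf X_i,\mathbf X_j$ on $\mathbf X_U$, with or without an intercept.
> 3. Form the entrywise product $w=e_i\circ e_j$, with mean $\bar w$, and put $T_{ij}=n\bar w/\|w-\bar w\mathbf 1\|_2$. Put $T_{ij}=0$ if the denominator vanishes.
>
> Output the edges with $|T_{ij}|\ge t:=\Phi^{-1}\big(1-\alpha/(2p^2)\big)$, where $\Phi$ is the standard normal distribution function.

**Theorem 4.1 (Selection consistency).** *Assume (A0), (A1′) and (A2)–(A4), and fix any $\varepsilon>0$. Let $\check G$ be the output of Algorithm 1 on $\widehat G$ at level $\alpha=n^{-\varepsilon}$. Then $\Pr(\check G=G)\to1$.*

This is immediate from Theorem 3.2 and the next result, which is proved in Appendix B.

**Theorem 4.2 (Simultaneous correction).** *Under the hypotheses of Theorem 4.1, the following event has probability tending to one: for every $G'\supseteq G$, Algorithm 1 on $G'$ at level $n^{-\varepsilon}$ outputs $G$.*

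The event covers all supergraphs at once, so the two stages can share their data.

## 5 The range of dimensions

Theorem 5.1 of [1] assumes uniformly sub-Gaussian standardized coordinates, which gives (A0). It also assumes (A2)–(A4), $p\le C_1n^\tau$ and $\varepsilon>2\tau$.

In addition, the opening of Appendix A of [1] restricts every asymptotic statement of that paper to sequences along which its displayed failure probabilities vanish. The proof of Theorem 5.1 invokes this convention. The failure probability for screening, in Appendix B.1 of [1], is
$$
Cnp^2\exp\Big\{-\frac{c\,C_3^2\,n^{1-2\gamma}\,\sigma_{\min}^2(\Sigma)}{p^2(\max_j\Sigma_{jj})^2}\Big\}.
$$
Since $\sigma_{\min}(\Sigma)\le\max_j\Sigma_{jj}$, this vanishes only if $p^2\log n=O(n^{1-2\gamma})$, which implies (A1′). For empty graphs, where [1] does not need this bound, take $\gamma=0$ and use the restriction $p^2\log(np)=O(n^{4/5})$ recorded in Appendix C of [1].

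Theorem 4.1 therefore contains the theorem of [1]. The convention is a necessary part of that theorem, as the next result shows.

**Proposition 5.1.** *Let $n\ge3$, $p=n+1$ and $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Almost surely $\inf_\lambda\mathrm{ACV}(\lambda)=-\infty$, and the procedure of [1] returns the empty graph.*

A Gaussian model with unit variances and a single edge of partial correlation $1/2$ thus shows that $p\le C_1n^\tau$ and (A2)–(A4) alone do not give consistency. The proof is in Appendix C and is not used elsewhere.

## 6 Conclusion and limitations

Consistency of corrected ACV follows from two facts: the ACV fit is close to $S^{-1}$, and the test reduces every supergraph of $G$ to $G$. Both follow from low-order moment bounds.

We have not reproved the other results of [1], such as the inconsistency of uncorrected ACV or error control at a fixed level $\alpha$. Our tail bound uses the decay of $\alpha$. Like the original, our proof relies on the independence in (A4) and requires $p=o(\sqrt n)$. We do not determine the largest dimension at which the procedure is consistent.

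## A Analysis of the ACV fit

Below, $c,C>0$ depend only on $C_0,C_2,C_3$ and may change between uses.

Replacing $(X,\lambda)$ by $(aX,a^2\lambda)$ rescales the fit and shifts the ACV score by a constant. It preserves (2), the supports and the statistics $T_{ij}$. In proving Theorems 3.2 and 4.2, we may therefore assume
$$
I\preceq\Sigma\preceq C_2I,\qquad\text{so that}\qquad \mathsf EX_i^8\le C\quad\text{and}\quad|\Omega_{ij}|\ge cn^{-\gamma}\ \text{ on }E. \tag{3}
$$

### A.1 Proof of Lemma 3.1

Put $R(\Theta)=L(\Theta)-L(S^{-1})$ and $d=\|\Theta-S^{-1}\|_F$. The eigenvalues $\nu_l$ of $S^{1/2}(\Theta-S^{-1})S^{1/2}$ satisfy $d/M\le\|\nu\|_2\le Md$. For $\Theta\succ0$ we have $R(\Theta)=\sum_l[\nu_l-\log(1+\nu_l)]$. Each summand is at least $\frac14\min(\nu_l^2,1)$, and is at most $\nu_l^2$ if $|\nu_l|\le\frac12$. Hence
$$
R(\Theta)\ge\tfrac14\min(d^2/M^2,1),\qquad\text{and}\qquad R(\Theta)\le M^2d^2\ \text{ if }d\le\tfrac1{2M}. \tag{4}
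$$

Since $x_kx_k^\top=S+(n-1)D_k$ and $\sum_kD_k=0$,
$$
\mathrm{ACV}(\lambda)-L(S^{-1})=\sum_k\Big[\frac1nR(\widehat\Theta^\lambda+\Delta_k)+\frac{n-1}n\langle D_k,\Delta_k\rangle\Big]. \tag{5}
$$

**Lower bound.** We have $\langle D_k,\Delta_k\rangle=\|(\widehat\Theta^\lambda)^{1/2}\Pi(D_k)(\widehat\Theta^\lambda)^{1/2}\|_F^2\ge0$, and $\sum_k\Delta_k=0$ by linearity. By convexity of $R$, the quantity (5) is at least $R(\widehat\Theta^\lambda)\ge0$ for every $\lambda$.

**Upper bound.** By (1), $\widehat\Theta^\lambda\to S^{-1}$ as $\lambda\downarrow0$. Since $\Pi$ contracts the Frobenius norm,
$$
\limsup_{\lambda\downarrow0}\|\Delta_k\|_F\le M^2\|D_k\|_F<\tfrac1{2M}.
$$
By (4) and Cauchy–Schwarz, both $R(\widehat\Theta^\lambda+\Delta_k)$ and $\langle D_k,\Delta_k\rangle$ have limit superior at most $M^6\|D_k\|_F^2$.

The infimum of (5) thus lies in $[0,M^6\sum_k\|D_k\|_F^2]$. By (2) and the lower bound, $R(\widehat\Theta^{\hat\lambda})\le M^6b<\frac14$. The first inequality in (4) finishes the proof. ∎

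### A.2 Proof of Theorem 3.2

Let $V=\mathsf E\|XX^\top-\Sigma\|_F^2\le Cp^2$. The usual formulas for a sample mean and a sample variance give
$$
\mathsf E\|S-\Sigma\|_F^2=\frac Vn,\qquad \mathsf E\sum_k\|D_k\|_F^2=\frac V{n-1}.
$$
Since $p^2/n\to0$, with probability tending to one Lemma 3.1 applies with $M=2C_2$. Using also $S^{-1}-\Omega=S^{-1}(\Sigma-S)\Omega$, we get
$$
\|\widehat\Theta^{\hat\lambda}-\Omega\|_F=O_P(p/\sqrt n)=o_P(n^{-\gamma}).
$$
By (3), with probability tending to one no entry of $\widehat\Theta^{\hat\lambda}$ indexed by $E$ vanishes. ∎

## B Analysis of the correction: Proof of Theorem 4.2

A bold letter denotes the vector of the $n$ sample values of a variable, and a bar denotes their mean. All $o_P$ and $O_P$ terms are uniform over pairs $\{i,j\}$ and inputs $G'\supseteq G$.

**Population residuals.** By the local Markov property and (A4), $\zeta_i$ is independent of $X_{-i}$. Write $\zeta_i=a^\top X$ with $a_i=1$. Then $\Sigma a=\mathsf E[X\zeta_i]$ vanishes off coordinate $i$, so $\zeta_i=(\Omega X)_i/\Omega_{ii}$. In particular, $\Omega_{ij}=0$ on non-edges and $\mathsf{Var}(\zeta_i)=1/\Omega_{ii}\ge1$. Also $\zeta_i=\mathsf E[X_i\mid\zeta_i]$, so $\mathsf E\zeta_i^8\le C$ by Jensen's inequality.

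For a pair $A=\{i,j\}$, define
$$
\binom{\xi}{\eta}=(\Omega_{AA})^{-1}(\Omega X)_A=X_A+(\Omega_{AA})^{-1}\Omega_{AA^c}X_{A^c}. \tag{6}
$$
The first expression shows that $\xi,\eta$ are linear combinations of $\zeta_i,\zeta_j$ with bounded coefficients, and that their covariance matrix is $(\Omega_{AA})^{-1}\succeq I$. Thus $\mu:=\mathsf E[\xi\eta]=-\Omega_{ij}/\det\Omega_{AA}$ satisfies
$$
\mu=0\ \text{ on non-edges},\qquad|\mu|\ge cn^{-\gamma}\ \text{ on edges}. \tag{7}
$$
The second expression shows that $\eta$ and $\xi-X_i$ are functions of $X_{-i}$. Hence
$$
C\ge s^2:=\mathsf{Var}(\xi\eta)\ge\mathsf E\,\mathsf{Var}(\xi\eta\mid X_{-i})=\mathsf E[\eta^2]\,\mathsf{Var}(\zeta_i)\ge1 .
$$

Put $W=(\xi\eta-\mu)/s$ and $Z=\sqrt n\,\overline W$. Over all pairs there are $O(p^2)$ variables $\xi^4,\eta^4,W,W^2$, each with bounded mean and variance. Since $p^2/n\to0$, Chebyshev's inequality and a union bound give
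$$
\|\boldsymbol\xi\|_4+\|\boldsymbol\eta\|_4=O_P(n^{1/4}),\qquad\overline W=o_P(1),\qquad\overline{W^2}=1+o_P(1). \tag{8}
$$

**One bound for all regressions.** Let $H_l$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf 1$ and all columns of $\mathbf X$ except the $l$th. It has rank at most $p$ and is independent of $\boldsymbol\zeta_l$. Given $H_l$, the quadratic form $q_l=\|H_l\boldsymbol\zeta_l\|_2^2$ has mean $\mathsf{Var}(\zeta_l)\mathsf{Tr}(H_l)\le Cp$ and variance
$$
\mathsf{Var}(\zeta_l^2)\sum_k(H_l)_{kk}^2+2\,\mathsf{Var}(\zeta_l)^2\sum_{k\neq k'}(H_l)_{kk'}^2\le C\|H_l\|_F^2\le Cp .
$$
Therefore $\mathsf E\sum_l(q_l-\mathsf E[q_l\mid H_l])^2\le Cp^2$, and so $\max_lq_l=O_P(p)=o_P(\sqrt n)$.

Let $P$ be the projection onto the regressors that Algorithm 1 uses for $\{i,j\}$. Its range lies in the ranges of both $H_i$ and $H_j$. Consequently
$$
\|P\boldsymbol\xi\|_2,\ \|P\boldsymbol\eta\|_2\le\delta:=C\max_l\sqrt{q_l}=o_P(n^{1/4}).
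$$

**Expansion of the statistic.** Since $G'\supseteq G$, the last term of (6) involves only coordinates in $U$. Hence $e_i=\boldsymbol\xi-P\boldsymbol\xi$ and $e_j=\boldsymbol\eta-P\boldsymbol\eta$. By orthogonality, the numerator of $T_{ij}$ is
$$
n\bar w=\boldsymbol\xi^\top\boldsymbol\eta-(P\boldsymbol\xi)^\top P\boldsymbol\eta=n\mu+s\sqrt n\,Z+o_P(\sqrt n).
$$
For the denominator, Hölder's inequality, the bound $\|\cdot\|_4\le\|\cdot\|_2$ and (8) give
$$
\|w-\boldsymbol\xi\circ\boldsymbol\eta\|_2\le\delta\big(\|\boldsymbol\xi\|_4+\|\boldsymbol\eta\|_4+\delta\big)=o_P(\sqrt n).
$$
Subtracting the mean is a contraction, so by (8) again,
$$
\|w-\bar w\mathbf 1\|_2=s\,\|\mathbf W-\overline W\mathbf 1\|_2+o_P(\sqrt n)=s\sqrt n\,(1+o_P(1)).
$$
With probability tending to one, then, no denominator vanishes, and
$$
T_{ij}=(1+o_P(1))\Big(\frac{\sqrt n\,\mu}s+Z\Big)+o_P(1). \tag{9}
$$

**Comparison with the threshold.** For all real $x$ we have $e^{x-x^2/6}\le1+x+x^2/3$ [8]. Indeed, $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$.

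For $u>0$, take $x=\pm uW/\sqrt n$, take expectations, and multiply over the $n$ samples. This gives $\mathsf E\exp(\pm uZ-u^2\overline{W^2}/6)\le e^{u^2/3}$. By Markov's inequality,
$$
\Pr\Big(|Z|\ge u\,\frac{5+\overline{W^2}}6\Big)\le2e^{-u^2/2}.
$$
Choose $u^2=4\log p+\varepsilon\log n$. These probabilities then sum over all pairs to at most $n^{-\varepsilon/2}$. By (8), $|Z|\le(1+o_P(1))u$ uniformly.

The normal quantile satisfies $t^2\sim2\log(p^2/\alpha)=4\log p+2\varepsilon\log n$. Since eventually $p\le\sqrt n$,
$$
\limsup\frac{u^2}{t^2}\le\frac{2+\varepsilon}{2+2\varepsilon}<1,\qquad u\to\infty,\qquad t=O(\sqrt{\log n}).
$$
By (7) and (9), every tested non-edge has $|T_{ij}|\le(1+o_P(1))u$, and every edge of $G$ has $|T_{ij}|\ge(c+o_P(1))n^{1/2-\gamma}$. With probability tending to one, all the former are below $t$ and all the latter are above $t$. ∎

## C Proof of Proposition 5.1

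Almost surely all $n\times n$ minors of $\mathbf X$ are nonzero. Then $\ker S$ is spanned by a vector $v$ with no zero entry and $\|v\|_1=1$. Let $h=\mathsf{sign}(v)$ and $B=S+hh^\top$. Since $h^\top v=1$, we have $B\succ0$ and $Bv=h$. The rank-one update formulas give
$$
\Theta:=(S+\lambda hh^\top)^{-1}=B^{-1}+(\lambda^{-1}-1)vv^\top,\qquad\det\Theta^{-1}=\lambda\det B .
$$
For small $\lambda$, the sign pattern of $\Theta$ is $hh^\top$. Thus (1) holds, and $\widehat\Theta^\lambda=\Theta$ has full support.

From $0\preceq x_kx_k^\top\preceq nS$ and $n\ge3$ we get $-\frac12S\preceq D_k\preceq S$. Since $S\preceq\Theta^{-1}$ and $\Delta_k=\Theta D_k\Theta$, it follows that $\frac12\Theta\preceq\Theta+\Delta_k\preceq2\Theta$ and $\langle S,\Theta\rangle\le p$. Therefore
$$
\mathrm{ACV}(\lambda)\le\log(\lambda\det B)+p\log2+2p\longrightarrow-\infty\qquad(\lambda\downarrow0).
$$
The rule of [1] then takes $\hat\lambda=1+\max_jS_{jj}$, which exceeds every $|S_{ij}|$. By (1), the fit is diagonal with entries $(S_{jj}+\hat\lambda)^{-1}$. Both $\widehat G$ and $\check G$ are empty. ∎
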